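# Core Exposure in Network Experiments: Balancing Succeeds Where Clustering Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network experiment, a user's response is informative about a full launch only if enough of the surrounding network shares that user's treatment. Ugander, Karrer, Backstrom and Kleinberg proposed a recursive form of this requirement, *fractional $q$-core exposure*, in which an exposed user needs a $q$ fraction of neighbors who are themselves exposed. Their variance bounds for graph cluster randomization do not cover this condition. We ask for which $q$ it allows the average treatment effect to be estimated, and whether clustering is the right way to estimate it.

On regular graphs of large degree we find two sharp thresholds. For general designs the threshold is $q=1/2$. Below it, every such graph has a design that exposes all users while keeping treatments pairwise independent, so the variance is *exactly* that of an ordinary A/B test. Above it, no design is consistent even on powers of a cycle. For clusters of bounded size the threshold is $q=1/4$. Finally, for $1/3<q<1/2$ we construct restricted-growth graphs on which the optimal mean squared error is $(1+o(1))/n$, while *every* graph cluster randomization, with *every* estimator, has error bounded away from zero.

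## 1. Introduction

A group messaging service is useful to a person only if enough of their friends use it, and those friends will use it only if enough of their own friends do. An experimenter who wants to predict the effect of launching such a product therefore faces a recursive problem. Treating a user together with the user's friends need not reproduce the experience of a launch, because the friends may lack the company they need.

Ugander, Karrer, Backstrom and Kleinberg [15] study such experiments through *exposure conditions* [1], which specify when a user responds as though the whole population shared their treatment. They also introduce *graph cluster randomization*, in which the graph is partitioned and each cluster is assigned by an independent coin. When exposure depends only on a user's neighborhood, they show that bounded degrees and bounded clusters give variance $O(1/n)$ on $n$ users.

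**Core exposure.** The same paper proposes a condition that captures the recursion. Starting from the treated users, repeatedly discard anyone who has less than a $q$ fraction of their neighbors remaining. The survivors are exposed to treatment, and exposure to control is defined in the same way. The only guarantee given for this condition is an upper bound on the exposure probabilities. The difficulty is that one unlucky patch of coins can start a cascade of deletions that crosses the whole graph. This leaves a basic question: when can an experiment work at all under core exposure?

**Balanced randomization.** For $q<1/2$ the right approach is to keep every neighborhood *mixed*. Both arms then sustain themselves and nobody is discarded. We show that this can be done without creating any correlation between users, on every graph whose minimum degree is at least a constant times the logarithm of its maximum degree. For $q>1/2$ the two arms may be unable to coexist.

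**The limits of clustering.** For $q<1/4$ we show that cascades stay local, so even single-vertex clusters give variance $O(1/n)$. For $q>1/4$ there are graphs on which bounded clusters leave almost nobody exposed. Large clusters are harder to rule out, because a heavily treated region can stop a cascade. For $q>1/3$ we turn this ability against the design: coins that can produce such a barrier can also produce a deficit that starts a new cascade.

The table shows the best mean squared error that can be guaranteed on regular graphs of large fixed degree.

| Design | $q<\frac14$ | $\frac14<q\le\frac13$ | $\frac13<q<\frac12$ | $q>\frac12$ |
|---|---|---|---|---|
| Bounded clusters | $\Theta(1/n)$ | no decay | no decay | no decay |
| Arbitrary clusters | $\Theta(1/n)$ | open | no decay | no decay |
| Arbitrary designs | $\sim 1/n$ | $\sim 1/n$ | $\sim 1/n$ | no decay |

**Summary.** Neighborhood exposure now has a well-developed theory, including randomized clusterings [16], the conflict graph design [9], and minimax bounds [8, 10]. In particular, Karwa and Airoldi [10] prove that graph cluster randomization is rate-optimal on restricted-growth graphs under neighborhood interference. We show that under core exposure it can lose a factor of order $n$ on this class. For core exposure itself, O'Brien and Sullivan [13] sharpened the upper bound on exposure probabilities, but we know of no earlier variance bound or impossibility result.

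The closest combinatorial work is by Bukh, Krivelevich and Narayanan [3], where the constants $1/4$ and $1/3$ already appear. They delete *edges* independently with probability $1/2$, and construct $d$-regular graphs in which the $(d/3+o(d))$-core becomes empty, or the $(d/4+o(d))$-core very small. Our constructions share their idea of spreading a rare local failure through blown-up expanders. The new difficulty here is that the experimenter chooses how the deletions are correlated after seeing the graph. Our positive results build on the resampling algorithm of Moser and Tardos [12], whose output is known to approximate the product distribution locally [6]. We need errors that are summable over all pairs of users, and we then remove them entirely.

Section 2 sets out the model. Section 3 gives the designs and their variances. Section 4 gives the lower bounds, and Section 5 discusses what remains open.

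## 2. The core exposure model

Let $G=(V,E)$ have $n$ vertices. Write $N_i$ for the set of neighbors of $i$, $d_i=|N_i|$, and $B_r(i)$ for the ball of radius $r$. As in [15], $G$ has *restricted growth* with constant $\kappa$ if $|B_{r+1}(i)|\le\kappa|B_r(i)|$ for all $i$ and all $r\ge1$.

Fix $q\in(0,1]$. Following Morris [11], call $S\subseteq V$ *cohesive* if $|N_i\cap S|\ge qd_i$ for every $i\in S$. A union of cohesive sets is cohesive.

**Definition 2.1.** For an assignment $z\in\{0,1\}^n$ and an arm $x\in\{0,1\}$, the *core* $K^x(z)$ is the largest cohesive subset of $\{i:z_i=x\}$. Its members are *exposed* to $x$.

The core is what survives the deletion process of the introduction, in any order. Degrees are measured in $G$, so $q=1$ gives component exposure, as in [15]. On a $d$-regular graph, absolute $k$-core exposure is the case $q=k/d$.

Responses $Y_i(z)$ lie in $[0,1]$. They equal a fixed number $Y_i^x$ whenever $i\in K^x(z)$, and are otherwise arbitrary. The average treatment effect is $\tau=\frac1n\sum_i(Y_i^1-Y_i^0)$.

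A *design* is a distribution for the assignment $Z$. When the probabilities $\pi_i^x=\Pr(i\in K^x(Z))$ are positive, the Horvitz–Thompson estimator
$$\hat\tau=\hat Y^1-\hat Y^0,\qquad \hat Y^x=\frac1n\sum_i\frac{Y_i(Z)\,\mathbf 1[i\in K^x(Z)]}{\pi_i^x},$$
is unbiased. The *risk* of a design is the infimum, over all estimators, of the worst-case mean squared error.

A *graph cluster randomization* partitions $V$ and treats each cluster independently with a common probability $p$. Clusters need not be connected, and the partition may itself be drawn at random, as in [16].

Our lower bounds use the following standard two-point argument (compare [10]).

**Proposition 2.2.** *If $\Pr(K^x(Z)\cap U=\emptyset)\ge\beta$ for some arm $x$ and fixed set $U$, then the risk is at least $\beta|U|^2/(4n^2)$.*

*Proof.* Compare the responses $Y_i\equiv0$ with $Y_i(z)=\mathbf 1[i\in U\cap K^x(z)]$. Their effects differ by $|U|/n$, and on the stated event they give identical data. On that event the two squared errors of any estimator average at least $(|U|/2n)^2$. ∎

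## 3. Randomization and estimation

### 3.1 Covariances of nearly local variables

The variables in this section can depend on coins arbitrarily far away, but they rarely do. That is enough to control their covariances.

**Proposition 3.1.** *Let $H$ be a graph of maximum degree at most $\Lambda-1$, where $\Lambda\ge3$, with independent random inputs at its vertices. Let $W_i$ and $W_i^{(r)}$, $r\ge0$, take values in $[-1,1]$. Suppose that $W_i^{(r)}$ is determined by the inputs within distance $6r+1$ of $i$, and that*
$$\Pr(W_i\ne W_i^{(r)})\le\Lambda^{-20(r+1)}.$$
*Then for every $i$,*
$$\sum_j\left|\operatorname{Cov}(W_i,W_j)-\operatorname{Cov}(W_i^{(0)},W_j^{(0)})\right|\le\Lambda^{-4}.$$

*Proof.* Replacing $W_i,W_j$ by $W_i^{(r)},W_j^{(r)}$ changes their covariance by at most $8\Lambda^{-20(r+1)}$. Use $r=0$ for vertices $j$ within distance 14 of $i$. Use $r\ge1$ for distances in $(12r+2,12r+14]$, where the covariances at levels $r$ and $0$ both vanish. A ball of radius $t$ has at most $\Lambda^t$ vertices, so the sum is at most
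$$8\sum_{r\ge0}\Lambda^{12r+14-20(r+1)}=\frac{8\Lambda^{-6}}{1-\Lambda^{-8}}\le\Lambda^{-4}.\qquad∎$$

### 3.2 Balanced randomization

Let $q<1/2$ and $\theta=1-2q$. Let $\Delta$ be the maximum degree, put $\Lambda=\Delta+2$, and assume
$$\min_i d_i\ \ge\ 120\,\theta^{-2}\ln\Lambda. \tag{1}$$
We do not assume regularity, bounded degree or restricted growth.

Write $s_i=2Z_i-1$, and call $i$ *lopsided* if $|\sum_{j\in N_i}s_j|>\theta d_i$. If no vertex is lopsided, both arms are cohesive and every vertex is exposed to its own arm. Say that two vertices *compete* if their neighborhoods use a common coin. *Balanced randomization* is the following procedure.

- Give every vertex a sign by tossing a fair coin.
- In each round, select every lopsided vertex that has the smallest index among its lopsided competitors. Retoss all coins used in the neighborhoods of the selected vertices.
- Stop when no vertex is lopsided.

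We also need a variant. A *signed matching* $\mu$ is a collection of disjoint pairs of vertices, not necessarily edges, each with a sign $\mu_{ij}=\pm1$. Set $\mu_{ij}=0$ for all other pairs. In the variant, matched vertices share one coin, so that $s_j=\mu_{ij}s_i$ at all times. The original procedure is the case $\mu=\emptyset$.

**Proposition 3.2.** *Under (1), for every signed matching $\mu$, the procedure stops almost surely. Its output satisfies, for every $i$,*
$$\mathbb E s_i=0,\qquad \sum_{j\ne i}\left|\mathbb E[s_is_j]-\mu_{ij}\right|\le\Lambda^{-4}.$$

*Proof.* As a function of the coins, $\sum_{j\in N_i}s_j$ has squared coefficients summing to at most $2d_i$. By Hoeffding's inequality, fresh coins make $i$ lopsided with probability at most $2e^{-\theta^2d_i/4}\le p_0:=2\Lambda^{-30}$. Each vertex has at most $J=2\Delta^2$ competitors, counting itself.

We first show, by the argument of Chung, Pettie and Su [4], that
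$$\Pr(i\text{ is selected in some round}\ge t)\le\sum_{k\ge t}(eJ^2p_0)^k. \tag{2}$$
Vertices selected in one round use disjoint coins, so the procedure is a run of the Moser–Tardos algorithm. Regard the events of two vertices as dependent whenever the vertices have a common competitor; formally, give these events a shared dummy variable. The *witness tree* of a resampling is built by scanning the earlier resamplings backwards, attaching each to a deepest node on which it depends, if there is one. By [12, Lemma 2.1], siblings in this tree have distinct labels, and a given tree with $k$ nodes occurs with probability at most $p_0^k$. There are at most $(eJ^2)^k$ such trees with a given root.

If $i$ is selected in round $t>1$, then some vertex sharing a competitor with $i$ was selected in round $t-1$. Otherwise the coins used by $i$ and its competitors did not change in that round, and $i$ itself would have been selected in it. A selection in round $t$ therefore has a witness tree with at least $t$ nodes, which proves (2).

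Since $eJ^2p_0\le8e\Lambda^{-26}\le\Lambda^{-23}$, the procedure stops almost surely. Negating all tosses negates the output, so $\mathbb Es_i=0$.

Let $s_i^{(r)}$ be the sign after $r$ rounds. At most $2\Delta$ neighborhoods use the coin of $i$, so
$$\Pr(s_i\ne s_i^{(r)})\le4\Delta\Lambda^{-23(r+1)}\le\Lambda^{-20(r+1)}.$$
Let $H$ be $G$ with the matched pairs added as edges. For each coin, store one toss per round at one of its vertices. Whether $i$ is retossed in a round depends only on current signs within $H$-distance 6: two steps to a vertex that might be selected, three to a competitor, and one to that competitor's neighbors. Hence $s_i^{(r)}$ is determined by the inputs within distance $6r+1$, and Proposition 3.1 applies. ∎

All exposure probabilities are now exactly $1/2$, and
$$\hat\tau=\frac2n\sum_is_iY_i(Z)=\tau+\frac1n\sum_is_i(Y_i^1+Y_i^0). \tag{3}$$
With $\mu=\emptyset$, the variance is therefore within a factor $1\pm\Lambda^{-4}$ of
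$$V_0=\frac1{n^2}\sum_i(Y_i^1+Y_i^0)^2,$$
which is the variance of an ordinary A/B test without interference. By (2), the procedure takes $O(\log n)$ rounds with high probability.

The signed matchings let us remove the remaining error. The separating-hyperplane approach to pairwise independence that we use also appears in Austrin and Håstad [2].

**Proposition 3.3.** *Let $q<1/2$ and assume (1). There is a design in which every vertex is always exposed to its own arm and the treatments are pairwise independent fair bits. Under this design $\hat\tau$ is unbiased and $\operatorname{Var}(\hat\tau)=V_0$ for all responses.*

*Proof.* It suffices to show that zero lies in the convex hull of the finitely many vectors $(\mathbb E_\mu[s_is_j])_{i<j}$. We can then draw $\mu$ from the corresponding mixture and apply (3). If zero is not in the hull, there are weights $w_{ij}$ with $\sum_{i<j}w_{ij}\mathbb E_\mu[s_is_j]<0$ for every $\mu$.

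Build $\mu$ greedily. While two vertices are unmatched, match an unmatched pair with largest $|w_{ij}|$, choosing the sign so that $\mu_{ij}w_{ij}=|w_{ij}|$. Let $A$ be the sum of $|w_{ij}|$ over the matched pairs. Every pair shares a vertex with a matched pair of at least its own absolute weight. Charging it to that pair and applying Proposition 3.2 at both endpoints gives
$$\sum_{i<j}|w_{ij}|\,\left|\mathbb E_\mu[s_is_j]-\mu_{ij}\right|\le2\Lambda^{-4}A.$$
Thus $\sum_{i<j}w_{ij}\mathbb E_\mu[s_is_j]\ge(1-2\Lambda^{-4})A\ge0$, a contradiction. ∎

This design is optimal, including the constant. Subtracting $1/2$ from every response in (3) gives an unbiased estimator with variance at most $1/n$. Without interference, the minimax error over all designs for responses in $[0,1]$ is $1/n$ for unbiased estimators and $(1+o(1))/n$ for arbitrary ones [10, Theorem 6.1.1, rescaled]. Responses without interference belong to our model, so under (1) the same two values are minimax for core exposure. Since core exposure implies fractional $q$-neighborhood exposure, these conclusions hold for that condition too.

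### 3.3 Vertex randomization below one quarter

For small $q$, no balancing is needed to reach the rate $1/n$.

**Proposition 3.4.** *For every $q<1/4$ there is a $d_0$ such that, on every $d$-regular graph with $d\ge d_0$, independent fair coins at the vertices give $\operatorname{Var}(\hat\tau)\le5/n$.*

*Proof.* Put $\gamma=1/2-2q$ and $\Lambda=d+1$. Let $W_i=\mathbf 1[i\in K^1]$ and $W_i^{(0)}=Z_i$. For $r\ge1$, let $W_i^{(r)}$ indicate that $i$ is treated and survives when only vertices of $B_{5r}(i)$ may be deleted. We verify the probability bound required by Proposition 3.1.

Let $X$ be the set of treated vertices outside $K^1$. If $i\notin X$, all these indicators agree. Otherwise let $Q$ be the component of $G[X]$ containing $i$. Let $R$ be a maximal subset of $Q$ that contains $i$ and has pairwise distances at least 3 in $G$. Then $Q\subseteq B_2(R)$, and $R$ is connected in the fifth power of $G$. Hence $Q\subseteq B_{5|R|}(i)$. Deleting $Q$ requires no deletions outside $Q$, so $W_i\ne W_i^{(r)}$ implies $|R|>r$.

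There are at most $(e\Lambda^5)^k$ candidates for $R$ of size $k$. Fix one, and let $t_v$ be the number of treated neighbors of $v$. The candidate can arise in two ways.

*Case 1: at least $k/2$ vertices of $R$ have $t_v<3d/8$.* The neighborhoods of these vertices are disjoint, so by Hoeffding's inequality this has probability at most $2^ke^{-dk/64}$.

*Case 2: at least $k/2$ vertices of $R$ have $t_v\ge3d/8$.* Each has fewer than $d/4$ neighbors in $K^1$, and hence at least $d/8$ in $Q$. So $|Q|\ge dk/16$.

Charge each edge of the treated subgraph that touches $Q$ to its first deleted endpoint. Each vertex of $Q$ is charged fewer than $qd$ edges, so $\sum_{v\in Q}t_v<2qd|Q|$. For $S\subseteq V$ define
$$\Phi(S)=\sum_{v\in S}\left(\tfrac d2-t_v\right)=\sum_j|N_j\cap S|\left(\tfrac12-Z_j\right),\qquad \Psi(S)=\sum_j|N_j\cap S|^2\ge d|S|.$$
We have shown that $\Phi(Q)>\gamma d|Q|$. Form $S$ by keeping each vertex of $Q$ independently with probability $1/d$. Over this sampling, $\mathbb E\Phi(S)\ge\gamma|Q|$ and
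$$\mathbb E\Psi(S)\le\sum_j\left(\frac{|N_j\cap Q|}d+\frac{|N_j\cap Q|^2}{d^2}\right)\le2|Q|.$$
Consequently some nonempty $S\subseteq B_2(R)$ satisfies $\Phi(S)\ge\frac\gamma4(\Psi(S)+dk/8)$. For a fixed $S$, Hoeffding's inequality bounds the probability of this by
$$\exp\left(-\frac{\gamma^2(\Psi(S)+dk/8)^2}{8\Psi(S)}\right)\le e^{-\gamma^2d|S|/8}\,e^{-\gamma^2dk/32}.$$
Summing over $S$ gives at most $(1+e^{-\gamma^2d/8})^{k\Lambda^2}e^{-\gamma^2dk/32}$, which is at most $2^ke^{-\gamma^2dk/32}$ for large $d$.

Combining the two cases, for large $d$,
$$\Pr(W_i\ne W_i^{(r)})\le\sum_{k>r}\left(4e\Lambda^5e^{-\gamma^2d/32}\right)^k\le\Lambda^{-20(r+1)}.$$
In particular $\pi_i^1\ge\frac12-\Lambda^{-20}$, and Proposition 3.1 gives
$$\operatorname{Var}(\hat Y^1)\le\frac{1/4+\Lambda^{-4}}{n(1/2-\Lambda^{-20})^2}\le\frac5{4n}.$$
The same bound holds for $\hat Y^0$, and $\operatorname{Var}(\hat\tau)\le2\operatorname{Var}(\hat Y^1)+2\operatorname{Var}(\hat Y^0)$. ∎

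## 4. Lower bounds on restricted-growth graphs

We now show that neither threshold can be raised. All the graphs below have restricted growth, with a constant independent of their degree. We begin with the running example of [15].

### 4.1 Powers of the cycle

The $k$th power of the cycle on $n>2k$ vertices joins each vertex to the $k$ nearest vertices on either side. It has degree $d=2k$ and growth constant at most 2.

**Proposition 4.1.** *If $q>1/2$, every design on a power of the cycle has risk at least $1/8$.*

*Proof.* Suppose both cores are nonempty, and lift them to periodic subsets of $\mathbb Z$. Choose $a\in K^1$ and $b\in K^0$ with $a<b$ and no member of either core between them. The right-hand neighbors of $a$ in $K^1$ and those of $b$ in $K^0$ form disjoint subsets of $(b,b+k]$. Likewise the left-hand neighbors form disjoint subsets of $[a-k,a)$. Thus
$$2qd\le|N_a\cap K^1|+|N_b\cap K^0|\le d,$$
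a contradiction. So every assignment leaves one core empty, and for some arm this happens with probability at least $1/2$. Apply Proposition 2.2 with $U=V$. ∎

### 4.2 Graphs that carry a cascade

For $q<1/2$, contiguous clusters work well on the cycle, so we need other graphs. Fix a small $\eta=1/k$, with $k$ an integer.

A *blueprint* is a finite connected graph with positive rational edge weights $w(u,v)$. Loops are allowed, and each node has at most four neighbors, counting itself if it has a loop. Put $w(u)=\sum_vw(u,v)$ and $P(u,v)=w(u,v)/w(u)$. A family of blueprints is *bounded* if all the values $P(u,v)$ come from one finite set and all the weights have a common denominator.

A *realization* replaces each node $u$ by a *layer* $L_u$ of $m\,w(u)$ vertices, each having $dP(u,v)$ neighbors in $L_v$. It is a $d$-regular graph.

**Proposition 4.2.** *For a bounded family there are constants $d_1,m_1,\kappa$ such that, for every integer $\omega\ge1$, every blueprint in the family has a realization with $d=\omega d_1$, $m=\omega m_1$, growth constant $\kappa$, and the following property.*

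(S) *Let $u,v$ be adjacent nodes, and let $S\subseteq L_v$ have density $a$. At most an $\eta a/4$ fraction of the vertices of $L_u$ have an $a+\eta$ fraction or more of their $L_v$-neighbors in $S$.*

*Proof.* Choose an even $D\ge36/\eta^3$. By Friedman's theorem [5], for every sufficiently large $N$ there is a simple $D$-regular graph on $N$ vertices whose nontrivial eigenvalues are at most $3\sqrt D$ in absolute value.

For each edge or loop $uv$, split each of $L_u$ and $L_v$ into
$$N=\frac{Dm\,w(u)w(v)}{d\,w(u,v)}$$
equal groups, using a single splitting for a loop. Join group $i$ of $L_u$ completely to group $j$ of $L_v$ whenever $ij$ is an edge of the $D$-regular graph. The groups in $L_v$ have size $dP(u,v)/D$, so the degrees are correct. By boundedness, we can choose $d_1$ and then $m_1$ so that all group sizes are integers and every $N$ is a sufficiently large integer.

The densities of $S$ in the groups have mean $a$ and variance at most $a$. Their averages over neighboring groups have mean $a$ and variance at most $9a/D\le\eta^3a/4$. Chebyshev's inequality gives (S).

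For $\omega>1$, replace each vertex of the $\omega=1$ graph by $\omega$ twins, which simply enlarges each group. If a ball of radius $r\ge1$ had size $b_r$, it now has size between $\omega(b_r-1)$ and $\omega b_r$. Since $b_r\ge2$ and $b_{r+1}\le(d_1+1)b_r$, we can take $\kappa=2(d_1+1)$. ∎

Given an assignment, let $x_u$ be the treated fraction of $L_u$, and let $a_u\le x_u$ be the fraction in $K^1$. Call $u$ *dead* if $a_u\le\eta$. Property (S) gives
$$\sum_vP(u,v)a_v\le q-\eta\quad\Longrightarrow\quad a_u\le\eta\max_{v\sim u}a_v. \tag{4}$$
Indeed, for each core vertex of $L_u$ there must then be a neighbor $v$ of $u$ such that at least an $a_v+\eta$ fraction of its $L_v$-neighbors lie in the core. There are at most four choices of $v$.

Our blueprints are assembled from two kinds of node.

- A *relay* has one incoming edge, of some weight $w$, and an outgoing edge of weight at most $(1+\eta)w$.
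- A *junction* has two incoming edges of equal weight $w$ and an outgoing edge of weight $\eta w$.

Either kind may receive one further edge of weight $\eta w$, called a *tap*. Directions serve only to describe the construction.

A *funnel* is a tree of such nodes with dangling input edges and one dangling output edge, in which every input enters a relay. Funnels exist for any positive rational input and output weights, because a path of relays converts any weight into any other and a junction merges two equal weights.

Fix $h\le1$ with $h/2+4\eta\le q$, and call $u$ *high* if $x_u>h$. We will use the following rule repeatedly.

> **Propagation rule.** A relay or junction is dead if one of its incoming edges comes from a dead node and none of its other neighbors is high, except possibly the one across its tap.

To check this, note that the incoming edge carries at least a $1/2-\eta$ share of the node's weight, and the tap at most an $\eta$ share. The sum in (4) is therefore at most $\eta+\eta+(1/2+\eta)h\le q-\eta$.

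In the next two proofs we bound $\Pr(K^1\cap U=\emptyset)$ from below for $p=1/2$, uniformly over fixed partitions. This suffices. Conditioning handles random partitions, lowering $p$ can only shrink $K^1$ under the monotone coupling, and for $p>1/2$ we exchange the arms. We also use Harris's inequality [7]: decreasing events in independent coins are positively correlated.

### 4.3 Small clusters

**Proposition 4.3.** *For every $q>1/4$ there is a $\kappa$ such that the following holds for infinitely many $d$. There are $c>0$ and a sequence of $d$-regular graphs with growth constant $\kappa$ and $n\to\infty$ on which every graph cluster randomization with clusters of at most $c\log n$ vertices has risk at least $1/4-o(1)$. When $p=1/2$, with probability $1-o(1)$ only $o(n)$ vertices are exposed to either arm.*

*Proof.* Take $\eta$ with $q\ge1/4+5\eta$, and let $h=1/2+\eta$. A *doubler* is a fixed path of relays whose edge weights rise from 1 to 2. For $M$ a power of two, a *cone* is a source node with one edge of weight 1, followed by doublers scaled by $1,2,4,\dots,M/2$.

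Take $M$ cones. Merge their outputs two at a time, using copies of a fixed funnel with inputs $1,1$ and output $1$, scaled by $M$. Follow the last output by a *tail*, a path of $M^2$ nodes with edge weights $M$. We regard its last node as a relay with no output. These blueprints form a bounded family, which we realize by Proposition 4.2. The tail has $\Theta(M^3)$ vertices and the rest of the graph has $O(M^2)$. Constants here may depend on $q$ and $d$.

Let $\ell=\lfloor c\log n\rfloor$ bound the cluster sizes. By Hoeffding's inequality,
$$\Pr(u\text{ is high})\le\exp(-2\eta^2|L_u|/\ell). \tag{5}$$
Call a layer *small* if it has fewer than $\log^3n$ vertices. Small layers occur only in the cones, and with probability $1-o(1)$ no other layer is high.

Layer sizes grow geometrically along a cone. So for a large constant $C$, the bounds (5) sum to at most $1/2$ over the doublers of scale at least $C\ell$ in one cone. Say that a cone *ignites* if the first layer of these doublers is entirely in control and no later small layer of the cone is high. That first layer has $O(\ell)$ vertices. By Harris's inequality, a cone ignites with probability at least $2^{-O(\ell)}$, which is at least $M^{-1/2}$ if $c$ is small.

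Each ignition event depends on $O(\log^3n)$ vertices in its own cone, and so shares coins with $O(\log^4n)$ other ignition events. We can therefore choose $\Omega(M/\log^4n)$ of these events that are mutually independent. With probability $1-o(1)$ one of them occurs. The propagation rule then kills every node from the untreated layer to the end of the tail.

Let $\alpha_j$ be the largest $a_u$ among tail nodes in position $j$ or later. We have $\alpha_1\le\eta$, and (4) gives $\alpha_j\le\eta\alpha_{j-1}$. Tail layers have $O(M)$ vertices, so after the first $O(\log M)$ of them none contains a vertex of $K^1$. The remaining layers form a fixed set $U$ of $(1-o(1))n$ vertices, and Proposition 2.2 applies. When $p=1/2$, the same conclusion holds for $K^0$ by symmetry. ∎

This covers the 3-net clustering of [15] and the randomized 3-net and 1-hop-max clusterings of [16], whose clusters have at most $(d+1)^2$ vertices.

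### 4.4 Arbitrary clusters

An experimenter with large clusters could defend the preceding graph by placing many potential barriers along the path of the cascade. Our last construction leaves no such defense.

**Proposition 4.4.** *For every $q>1/3$ there is a $\kappa$ such that the following holds for infinitely many $d$. There are $c>0$ and a sequence of $d$-regular graphs with growth constant $\kappa$ and $n\to\infty$ on which every graph cluster randomization has risk at least $c$.*

*Proof.* Take $\eta=1/k$ with $q\ge1/3+5\eta$, and let $h=2/3+\eta$. Call a node $v$ *low* if $x_v\le1/3+\eta$.

*The blueprint.* We build nested funnels $T_0\subset T_1\subset\dots\subset T_k$. The funnel $T_0$ has a *main* input and a *spare* input, both of weight 1, and an output of weight 2.

Given $T_j$, join each of its untapped nodes $v$ by a tap to a new node $v^*$, the *sensor* of $v$. Give $v^*$ one more edge, whose weight is $\eta$ times that of the tap. Take a funnel whose inputs are these edges and a new spare input of weight 1, and plug its output into the spare input of $T_j$. The result is $T_{j+1}$. Sensors are not counted as nodes of any $T_j$.

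Close the last spare input with a leaf. A *block* consists of $T_k$, the sensors and this leaf. Let $\nu=|T_k|$, which depends only on $\eta$.

Now chain together blocks $b=0,\dots,M-1$, with block $b$ scaled by $2^b$ and each output serving as the next main input. Attach a source node $o$ to the first main input. Send the last output, of weight $2^M$, to a node $f$ with a loop of weight $2^{M+1}$, so that $P(f,f)=2/3$. These blueprints form a bounded family, which we realize by Proposition 4.2. The total weight is $O(2^M)$, so $L_f$ contains a fixed positive fraction of the vertices. By Proposition 2.2, it suffices to bound $\Pr(a_f=0)$ from below, independently of $M$ and the partition.

*A sufficient event.* Let $H_t$ be the event that no node of $T_0$ is high in any block $b\ge t$. Say that a block *fires* if, for some $j<k$, its copy of $T_j$ has a low node and its copy of $T_{j+1}$ has no high node. Let $F_t$ be the event that some block $b\ge t$ fires. Both $H_t$ and $F_t$ are decreasing events.

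We claim that $H_t$, $F_t$ and $x_f\le1/2$ together imply $a_f=0$. Let $v\in T_j$ be the low node in a firing block. At its sensor, the sum in (4) is at most $x_v+\eta\le q-\eta$, so the sensor is dead. The directed path from the sensor to the output of the block runs through $T_{j+1}$. Both predecessors of each junction on this path also lie in $T_{j+1}$, since inputs enter relays. The propagation rule therefore kills the whole path, and continues through $T_0$ in every later block.

At $f$, the sum in (4) is now at most $\eta/3+1/3\le q-\eta$, so $a_f\le\eta$. But a core vertex of $L_f$ needs at least $(q-1/3)d\ge5\eta d$ core neighbors inside $L_f$. Applying (S) to the loop gives $a_f\le\eta a_f/4$, so $a_f=0$, as claimed. For $t=0$, the same argument works with $F_t$ replaced by the event $x_o=0$.

*Barriers force firing.* The main step is the inequality
$$\Pr(F_t)\ge c_1\left(1-\Pr(H_t)\right),\qquad c_1=\frac\eta6\left(\frac\eta3\right)^{\nu}. \tag{6}$$
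Let $\xi_C=\pm1$ be the cluster coins, and put
$$g_v(\xi)=2x_v-1=\sum_C\frac{|C\cap L_v|}{|L_v|}\,\xi_C.$$
Thus $v$ is high when $g_v>1/3+2\eta$, and low when $g_v\le-1/3+2\eta$.

Draw $\rho$ uniformly from $[-1,1]$, independently of $\xi$. Form $\xi'$ by negating each coin independently with probability $(1-\rho)/2$. Then $\xi'$ has the same distribution as $\xi$. It is therefore enough to show that, conditional on any $\xi\notin H_t$, we have $\xi'\in F_t$ with probability at least $c_1$.

Fix such a $\xi$, and a block $b\ge t$ with a high node in $T_0$. In this block let $A_j=\max_{v\in T_j}|g_v(\xi)|$, so that
$$1/3<A_0\le A_1\le\dots\le A_k\le1.$$
Some $j<k$ has $A_{j+1}-A_j\le2\eta/3$, and hence $A_{j+1}\le(1+2\eta)A_j$. Choose $v_0\in T_j$ attaining $A_j$, and set $\rho_0=-1/(3g_{v_0}(\xi))\in(-1,1)$.

With probability at least $\eta/6$ we have $|\rho-\rho_0|\le\eta/3$. Condition on such a $\rho$. The coins $\xi'_C$ are then independent, and $g_v(\xi')$ has mean $\rho g_v(\xi)$. This mean is at most $-1/3+\eta$ for $v=v_0$, and at most $1/3+\eta$ for every $v\in T_{j+1}$.

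By Markov's inequality applied to $1+g_v(\xi')\in[0,2]$, each event $g_v(\xi')\le\rho g_v(\xi)+\eta$ has probability at least $\eta/3$. These events are decreasing in $\xi'$. By Harris's inequality they hold for all $v\in T_{j+1}$ with probability at least $(\eta/3)^\nu$. When they do, $v_0$ is low and no node of $T_{j+1}$ is high, so the block fires. This proves (6).

*Choosing $t$.* By symmetry, $\Pr(x_v\le1/2)\ge1/2$ for every node $v$. If $\Pr(H_0)>1/2$, apply Harris's inequality to $H_0$, $\{x_o=0\}$ and $\{x_f\le1/2\}$. Since $|L_o|=m$, this gives $\Pr(a_f=0)\ge2^{-m-2}$.

Otherwise take the largest $t$ with $\Pr(H_t)\le1/2$. We have $t<M$, since $\Pr(H_M)=1$. Harris's inequality gives $\Pr(H_t)\ge2^{-\nu}\Pr(H_{t+1})\ge2^{-\nu-1}$, while (6) gives $\Pr(F_t)\ge c_1/2$. One more application of Harris's inequality yields
$$\Pr(a_f=0)\ge\Pr(H_t)\Pr(F_t)\Pr(x_f\le1/2)\ge2^{-\nu-3}c_1.$$
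Neither bound depends on $M$ or on the partition. ∎

For $1/3<q<1/2$ and large $d$, these graphs satisfy (1). Thus, on the same restricted-growth graphs, Proposition 3.3 gives risk at most $1/n$, while no graph cluster randomization is consistent.

## 5. Conclusion

Core exposure calls for a different design principle from full neighborhood exposure. When each user needs less than half of their neighbors, keeping all neighborhoods mixed removes the cost of interference entirely. Independent cluster coins cannot always achieve this, however the clusters are chosen. When users need more than half, estimation can be impossible.

Our lower bounds for clustering are worst-case, asymptotic statements. The graphs are engineered, and the constant in Proposition 4.4 is very small. Such examples must also be exponentially large in $d$, since fair vertex coins produce a lopsided vertex with probability at most $2ne^{-\theta^2d/2}$. Finding out how often smaller cascades distort real experiments would be valuable.

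Several questions remain. We have placed the threshold for arbitrary clusterings in $[1/4,1/3]$ without determining it. We have not treated the endpoints $q=1/4$ and $q=1/2$; at $q=1/2$, exposing both arms at once is the internal partition problem (see [14]). Finally, social networks contain many users of low degree, and it would be useful to know how far condition (1) can be relaxed.
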